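# THE VALUE OF PRIVATE RANDOMNESS IN NONADAPTIVE LINEAR RECONSTRUCTION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A point of $\mathbb R^d$ is to be recovered from $T$ unit linear queries, all chosen in advance and each answered with adversarial error at most $\delta$. For fixed $d\ge2$, the best deterministic strategy exceeds the Jung limit $J_d\delta=\sqrt{2d/(d+1)}\,\delta$ by $\Theta_d(\delta T^{-2/(d-1)})$. We ask what the reconstructor gains by drawing its queries at random and keeping them private. Suppose that the adversary fixes the point first and must answer each query before seeing the next. We show that the minimax expected error then exceeds $J_d\delta$ by $\Theta_d(\delta\,\psi_d(T))$, where

$$\psi_d(T)=\begin{cases}T^{-4/(d-1)},&2\le d\le4,\\ T^{-1}\log^2T,&d=5,\\ T^{-2/(d-3)},&d\ge6.\end{cases}$$

The rate is the same for every finite moment of the error, and also when the adversary must fix all its answers in advance. The optimal strategy samples a random tree of nearly repeated directions and uses it to cancel the bias of a spherical net. Well-separated designs are polynomially worse, however they are randomized. The gain disappears if the adversary sees the whole design before answering. Finally, randomization leaves the doubly exponential law of the adaptive game intact.

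## 1 INTRODUCTION

In the linear reconstruction game, an adversary holds a point $x^\star\in\mathbb R^d$ and answers each query $v\in\mathbb S^{d-1}$ with a number $r$ satisfying

$$|r-\langle v,x^\star\rangle|\le\delta. \tag{1}$$

The reconstructor asks $T$ queries, names a point $\widehat x$, and pays the Euclidean distance $\|\widehat x-x^\star\|$.

Filmus et al. (2026) proved that the optimal error tends to $J_d\delta$, and that for fixed $d\ge2$ adaptive queries leave an excess of $2^{-2^{\Theta_d(T)}}\delta$. Dewasurendra (2026) proved that nonadaptive queries leave $\Theta_d(T^{-2/(d-1)})\delta$. His adversary rotates a regular simplex until its edges miss the queries, and then inflates it. The argument is for deterministic or publicly known designs, and his paper sets private randomization aside.

At first sight privacy should not help. The hidden simplex is itself found by a random rotation, so it escapes even an unknown design with probability close to one. But the inflation earns the adversary very little, and on the rare occasions when it is detected he can lose much more. Can the reconstructor turn these rare detections into a better expected error?

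**Our results.** It can, and we determine the resulting rate in every fixed dimension.

The adversary knows the strategy but not its random seed, and always fixes $x^\star$ first. An *oblivious* adversary also fixes its answer to every possible query. An *online* adversary receives the queries one at a time and answers each at once. A *full-view* adversary sees all $T$ queries before answering. For $1\le p<\infty$, let $\mathrm{OPT}^{\rm obl}_{d,p}$, $\mathrm{OPT}^{\rm on}_{d,p}$ and $\mathrm{OPT}^{\rm full}_{d,p}$ be the corresponding minimax values of $(\mathbb E\|\widehat x-x^\star\|^p)^{1/p}$ over randomized nonadaptive strategies.

Table 1: Order of the excess above $J_d\delta$, in units of $\delta$, for fixed $d\ge2$.

| Reconstructor | Adversary | Excess | Source |
|---|---|---|---|
| Deterministic, nonadaptive | any | $T^{-2/(d-1)}$ | Dewasurendra (2026) |
| Randomized, nonadaptive | full-view | $T^{-2/(d-1)}$ | Theorem 2 |
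| Randomized, nonadaptive | oblivious or online | $\psi_d(T)$ | Theorem 1 |
| Deterministic, adaptive | any | $2^{-2^{\Theta_d(T)}}$ | Filmus et al. (2026) |
| Randomized, adaptive | oblivious or online | $2^{-2^{\Theta_d(T)}}$ | Theorem 3 |

**Theorem 1** (Randomized nonadaptive rate)**.** *Fix $d\ge2$ and $1\le p<\infty$. There are positive constants $c,C,T_0$, depending only on $d$ and $p$, such that for all $T\ge T_0$ and $\delta>0$,*

$$c\,\delta\,\psi_d(T)\le \mathrm{OPT}^{\rm obl}_{d,p}(T,\delta)-J_d\delta\le \mathrm{OPT}^{\rm on}_{d,p}(T,\delta)-J_d\delta\le C\,\delta\,\psi_d(T).$$

A deterministic design needs $\Theta_d(\epsilon^{-(d-1)/2})$ queries to reach excess $\epsilon\delta$. For $d\le4$, private randomness replaces this number by its square root. This matches, without any feedback, the guarantee that Dewasurendra (2026) proves for two adaptive batches. For $d\ge6$ the saving is a factor of order $1/\epsilon$. In the critical dimension five, $\Theta(\epsilon^{-1}\log^2(1/\epsilon))$ queries are necessary and sufficient.

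The next theorem identifies two features that this rate requires.

**Theorem 2** (Privacy and clustering are necessary)**.** *Fix $d\ge2$, $1\le p<\infty$ and $\sigma>0$. The following hold for all sufficiently large $T$ and all $\delta>0$.*

*(a) $\mathrm{OPT}^{\rm full}_{d,p}(T,\delta)-J_d\delta=\Theta_d(\delta T^{-2/(d-1)})$.*

*(b) Suppose that the queries of a randomized nonadaptive strategy satisfy $\|v_s\pm v_t\|\ge\sigma T^{-1/(d-1)}$ for both signs and all $s\ne t$, almost surely. Then some oblivious adversary forces*

$$\mathbb E\|\widehat x-x^\star\|\ge J_d\delta+c_{d,\sigma}\,\delta\,T^{-2(d+3)/(d^2-1)}.$$

The excess in (b) is polynomially larger than $\psi_d(T)$ for every $d\ge2$. Separated nets attain the deterministic rate, but rotating one at random cannot attain the randomized rate.

For adaptive strategies, randomness does not change the form of the convergence law.

**Theorem 3** (Randomized adaptive rate)**.** *Fix $d\ge2$ and $1\le p<\infty$. Against oblivious or online adversaries, the minimax value of $(\mathbb E\|\widehat x-x^\star\|^p)^{1/p}$ over randomized adaptive strategies is $J_d\delta+2^{-2^{\Theta_d(T)}}\delta$ for all sufficiently large $T$.*

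**Proof idea.** After a net has been queried, either the error is already at most $J_d\delta$, or the feasible set nearly contains a regular simplex. An adaptive strategy would now query its edges. We show that the resulting correction to the estimate can be taken linear in the edge answers. It is therefore enough to know those answers on average, at a cost equal to the variance.

A query at distance $\phi$ from an edge direction can stand in for the edge, up to an error of order $\phi^2$. We write the edge answer as a telescoping sum over dyadic scales and estimate each term by importance sampling. At scale $\phi$ there are about $\phi^{-(d-1)}$ cells, so sampling $t$ of them gives variance about $\phi^{4-(d-1)}/t$. Coarse scales dominate when $d<5$, fine scales dominate when $d>5$, and all scales count equally when $d=5$. Adversarial answers need not converge along the scales, but a clipping rule forces them to.

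For the converse, the adversary spreads the inflation of the simplex over several scales and masks each part with noise of matching size. A minimum spanning tree argument shows that, in dimension five, $T$ queries cannot probe all these scales at once.

## 2 MODEL AND GEOMETRIC REDUCTION

A randomized nonadaptive strategy draws a seed, which determines an ordered list of $T$ queries and a decoding map. An oblivious adversary is a pair $(x^\star,f)$, where $f:\mathbb S^{d-1}\to\mathbb R$ obeys (1) at every $v$. An online adversary chooses $r_t$ as a function of $v_1,\dots,v_t$. All strategies are Borel measurable. By averaging, an adversary gains nothing from randomness of its own. Moments increase with $p$, so we prove upper bounds for $p\ge2$ and lower bounds for $p=1$.

By scaling we take $\delta=1$. Put $J=J_d$ and $n=d-1$. The letters $c,C$ denote positive constants that depend only on the fixed parameters.

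A *simplex* is the vertex list $Z=(z_0,\dots,z_d)$ of a regular simplex of side 2. Its edge directions are the unit vectors $e_{ij}=(z_i-z_j)/2$ for $i\neq j$. If $Z$ is centered at the origin, then

$$\|z_i\|=J,\qquad \langle z_i,z_j\rangle=-\frac2{d+1}\ \ (i\ne j),\qquad z_i=\frac2{d+1}\sum_{j\ne i}e_{ij},\qquad \sum_i\langle z_i,y\rangle^2=2\|y\|^2. \tag{2}$$

Let $\rho_Z(v)=\min_{i\ne j}\|v-e_{ij}\|$, and let $\mathrm{mid}_Z(v)$ be the average of the largest and smallest of the numbers $\langle v,z_i\rangle$. Half of their difference is $\max_{i\ne j}\langle v,e_{ij}\rangle$. Hence, for every unit $v$ and every $i$,

$$|\langle v,z_i\rangle-\mathrm{mid}_Z(v)|\le1-\rho_Z(v)^2/2. \tag{3}$$

We use the projective metric $\mathrm{dist}(v,e)=\min\{\|v-e\|,\|v+e\|\}$. If $e$ is uniform on the sphere, then $\mathrm{dist}(v,e)$ has density at most $Ct^{n-1}$ on $(0,1]$. So for $0<t\le1$ and $s\ge0$,

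$$\Pr\{\mathrm{dist}(v,e)\le t\}\le Ct^n,\qquad \Pr\{t-s<\mathrm{dist}(v,e)\le t\}\le Cs\,t^{n-1}. \tag{4}$$

Write $\mathrm{rad}(\Phi)$ for the radius of the smallest ball containing $\Phi$. The next lemma is a weak form of the robust Jung theorem of Filmus et al. (2026). Appendix A recalls its proof.

**Lemma 4** (Localization)**.** *Let $\gamma>0$ be sufficiently small. If $\Phi$ is compact, $\mathrm{diam}(\Phi)\le2+\gamma$ and $\mathrm{rad}(\Phi)\ge J$, then there is a simplex $Z$ each of whose vertices lies within $C\gamma$ of $\Phi$.*

Translate so that $Z$ is centered at the origin. For an array with $\theta_{ji}=-\theta_{ij}$, define

$$\Lambda\theta=\frac1{d+1}\sum_i\sum_{j\ne i}\theta_{ij}z_i .$$

The entries of $\theta$ sum to zero, so (2) gives $\langle z_i,\Lambda\theta\rangle=\frac2{d+1}\sum_{j\ne i}\theta_{ij}$.

**Lemma 5** (Linear edge correction)**.** *Let $\Phi,Z,\gamma$ be as in Lemma 4. Let $x\in\Phi$ and $\beta\ge0$. Suppose that $\theta$ is antisymmetric, that $|\theta_{ij}|\le A\gamma$, and that*

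$$\langle e_{ij},x-z_i\rangle-\tfrac12\|x-z_i\|^2\le\theta_{ij}+\beta\qquad\text{for all }i\ne j.$$

*If $\gamma$ is small enough in terms of $A$ and $d$, then $\|x-\Lambda\theta\|^2\le J^2+C_{A,d}\,\gamma^2+4\beta$.*

*Proof.* We may assume $\|x-\Lambda\theta\|>J$, so that $\|x\|^2\ge J^2-C\gamma$. Write $x=\sum_i\lambda_iz_i$ with $\sum_i\lambda_i=1$. By (2),

$$\|x\|^2=J^2-2(1-\|\lambda\|^2),\qquad \|x-z_i\|^2=2\|\lambda\|^2-4\lambda_i+2 .$$

The first identity gives $\|\lambda\|^2\ge1-C\gamma$. Since $\|x-z_i\|\le2+C\gamma$, the second gives $\lambda_i\ge-C\gamma$ for every $i$. Thus $\sum_i|\lambda_i|\le1+C\gamma$, and

$$\max_i|\lambda_i|\ge\frac{\|\lambda\|^2}{\sum_i|\lambda_i|}\ge1-C\gamma.$$

It follows that $u=x-z_i$ has norm at most $C\gamma$ for some $i$. For this $i$, Equation (2) and the hypothesis give

$$\langle z_i,u-\Lambda\theta\rangle=\frac2{d+1}\sum_{j\ne i}\big(\langle e_{ij},u\rangle-\theta_{ij}\big)\le\|u\|^2+2\beta .$$

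Substitute this into $\|x-\Lambda\theta\|^2=J^2+2\langle z_i,u-\Lambda\theta\rangle+\|u-\Lambda\theta\|^2$. $\square$

The hypothesis of Lemma 5 is convex in $\theta$ and the correction is linear. This is what will let us satisfy the hypothesis only in expectation.

## 3 A RANDOM TREE OF QUERIES

**The design.** Let $m=\lfloor(T/(6d))^{1/n}\rfloor$. Split each facet of $[-1,1]^d$ into $m^n$ congruent cubes. These are the $M=2dm^n\le T/3$ cells of level 0. Split each cell of level $k-1$ into $2^n$ congruent children of level $k$. To query a cell is to query the radial projection of its center to the sphere.

Radial projection is 1-Lipschitz outside the open unit ball. So every unit vector $e$ has a nested chain of cells whose directions $w_0,w_1,\dots$ satisfy

$$\|w_k-e\|\le\phi_k:=\frac{\sqrt n}{m2^k}.$$

Fix a depth $K=O(\log T)$, to be specified below. Put

$$a_k=2^{(n-4)k/2},\qquad W=\sum_{k=1}^Ka_k,\qquad t_0=M,\qquad t_k=\lceil Ma_k/W\rceil\quad(1\le k\le K).$$

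Then $t_k\le2^nt_{k-1}$, and $\sum_{k=0}^K t_k\le2M+K\le T$ for large $T$.

Let $S_0$ contain all cells of level 0. For $k\ge1$, let $S_k$ be a uniformly random set of $t_k$ children of cells in $S_{k-1}$. All these sets are drawn before the game. The reconstructor queries $S_0$, then $S_1$, and so on, in a fixed order within each level. A given cell of level $k$ is queried with probability

$$\omega_k=\frac{t_k}{2^{nk}M}\ge\frac{a_k}{2^{nk}W}. \tag{5}$$

**The decoder.** Let $\Phi$ be the set of points consistent with the answers at level 0. If $x,y\in\Phi$ are distinct, some query at level 0 has inner product at least $1-\phi_0^2/2$ with $(x-y)/\|x-y\|$. Hence $\mathrm{diam}(\Phi)\le2+\gamma$, where $\gamma=2\phi_0^2$.

If $\mathrm{rad}(\Phi)\le J$, output the center of its smallest enclosing ball. Otherwise take $Z$ from Lemma 4 and move the origin to its center, adjusting the answers accordingly.

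Fix $i<j$ and let $w_0,w_1,\dots$ be a chain for $e=e_{ij}$, chosen by a fixed rule. Let $\tau\le K$ be the last level at which its cell is queried. For $k\le\tau$, let $g_k$ be the answer to that query minus $\langle w_k,(z_i+z_j)/2\rangle$. Define $\theta_0=g_0$, and for $1\le k\le\tau$ let

$$\theta_k=\text{the point of }[\theta_{k-1}-\phi_{k-1}^2,\ \theta_{k-1}+\phi_{k-1}^2]\text{ nearest to }g_k .$$

Set

$$\widehat\theta_{ij}=\theta_0+\sum_{k=1}^{\tau}\frac{\theta_k-\theta_{k-1}}{\omega_k},\qquad \widehat\theta_{ji}=-\widehat\theta_{ij}.$$

The output is $\widehat x=\Lambda\widehat\theta$.

Fix a deterministic online adversary. The queries at level 0 are deterministic and come first. Thus $\Phi$, $Z$, the chains and the values $\theta_0$ are not random. For the edge under consideration, put

$$L(x)=\langle e,x-z_i\rangle-\tfrac12\|x-z_i\|^2,\qquad U(x)=\langle e,x-z_j\rangle+\tfrac12\|x-z_j\|^2 .$$

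**Lemma 6** (Clipping preserves validity)**.** *For every $k\le\tau$, we have $|\theta_k|\le C\gamma$ and*

$$L(x^\star)-\phi_k^2\le\theta_k\le U(x^\star)+\phi_k^2. \tag{6}$$

*Proof.* Let $x$ be consistent with the answer to $w_k$, and put $u=x-z_i$. Then

$$g_k+1\ge\langle w_k,e+u\rangle\ge1-\tfrac12\phi_k^2+\langle e,u\rangle-\phi_k\|u\|\ge1+L(x)-\phi_k^2 .$$

The same computation at $z_j$ gives the other half of

$$L(x)-\phi_k^2\le g_k\le U(x)+\phi_k^2. \tag{7}$$

Apply (7) with $k=0$ to points of $\Phi$ within $C\gamma$ of $z_i$ and of $z_j$. This gives $|\theta_0|\le C\gamma$. The later increments sum to at most $\frac43\phi_0^2$ in absolute value, so $|\theta_k|\le C\gamma$.

We prove (6) by induction, starting from (7) with $x=x^\star$. If $\theta_k\ge g_k$, the lower bound follows from (7). Otherwise $\theta_k=\theta_{k-1}+\phi_{k-1}^2\ge L(x^\star)$ by the induction hypothesis. The upper bound is symmetric. $\square$

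**Lemma 7** (Debiasing against an online adversary)**.** *We have $\mathbb E\widehat\theta_{ij}=\mathbb E[\theta_K\mid\tau=K]$. Moreover,*

$$\mathrm{Var}(\widehat\theta_{ij})\le C\phi_0^4W^2,\qquad |\widehat\theta_{ij}-\theta_0|\le C\phi_0^2\,W\,2^{nK/2}\quad\text{always}.$$

*Proof.* Condition on $S_0,\dots,S_{k-1}$. These sets determine all answers through level $k-1$, because the adversary has seen no later query when giving them. On the event $\tau\ge k-1$ they therefore determine $\theta_{k-1}$, while the next cell of the chain is chosen with probability $\omega_k/\omega_{k-1}$. Hence

$$\frac{\mathbb E[\mathbf 1_{\tau\ge k}\,\theta_{k-1}]}{\omega_k}=\frac{\mathbb E[\mathbf 1_{\tau\ge k-1}\,\theta_{k-1}]}{\omega_{k-1}} .$$

The expectation of $\widehat\theta_{ij}$ now telescopes to $\mathbb E[\mathbf 1_{\tau=K}\,\theta_K]/\omega_K$, which is the first claim.

Clipping gives $|\widehat\theta_{ij}-\theta_0|\le\sum_{k=1}^{\tau}\phi_{k-1}^2/\omega_k$. With (5), this proves the last claim. Since $\Pr\{\tau\ge l\}=\omega_l$, it also gives

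$$\mathbb E(\widehat\theta_{ij}-\theta_0)^2\le2\sum_{1\le k\le l\le K}\frac{\phi_{k-1}^2\phi_{l-1}^2}{\omega_k}\le C\sum_{k=1}^K\frac{\phi_k^4}{\omega_k}\le C\phi_0^4W\sum_{k=1}^Ka_k=C\phi_0^4W^2 .\qquad\square$$

*Proof of the upper bound in Theorem 1.* There is nothing to prove when $\mathrm{rad}(\Phi)\le J$. Otherwise, Lemmas 6 and 7 show that each $\mathbb E\widehat\theta_{ij}$ with $i<j$ is $O(\gamma)$ and satisfies (6) with $k=K$. The two halves of (6) are the hypothesis of Lemma 5 for $(i,j)$ and for $(j,i)$, with $\beta=\phi_K^2$. As $\mathbb E\widehat x=\Lambda\,\mathbb E\widehat\theta$ and $\phi_0\asymp1/m$, we obtain

$$\|\mathbb E\widehat x-x^\star\|^2\le J^2+C(m^{-4}+m^{-2}4^{-K}),\qquad \mathbb E\|\widehat x-\mathbb E\widehat x\|^2\le Cm^{-4}W^2. \tag{8}$$

Choose the depth as follows.

| Range | $2^K$ | $W$ | $m^{-2}4^{-K}$ and $m^{-4}W^2$ | $m^{-2}W2^{nK/2}$ |
|---|---|---|---|---|
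| $n\le3$ | $\asymp m$ | $\asymp1$ | $\asymp m^{-4}$ | $\asymp m^{n/2-2}$ |
| $n=4$ | $\asymp m/\log m$ | $\asymp\log m$ | $\asymp m^{-4}\log^2m$ | $\asymp1/\log m$ |
| $n\ge5$ | $\asymp m^{2/(n-2)}$ | $\asymp m^{(n-4)/(n-2)}$ | $\asymp m^{-2n/(n-2)}$ | $\asymp1$ |

Since $m^n\asymp T$, all error terms in (8) are $O(\psi_d(T))$. The last column and Lemma 7 show that $\|\widehat x-x^\star\|\le C$ always. For $p\ge2$, the function $y\mapsto\|y-x^\star\|^p$ has bounded Hessian on this ball. A Taylor expansion at $\mathbb E\widehat x$ gives

$$\mathbb E\|\widehat x-x^\star\|^p\le\|\mathbb E\widehat x-x^\star\|^p+C\,\mathbb E\|\widehat x-\mathbb E\widehat x\|^2\le J^p+C\psi_d(T).\qquad\square$$

## 4 A SIMPLEX INFLATED AT MANY SCALES

We construct a distribution on oblivious adversaries and bound the average error of every deterministic strategy. Conditioning on the seed transfers the bound to randomized strategies (Yao, 1977).

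### 4.1 The prior

Fix a small constant $c_0\le1/16$. Take radii and drifts satisfying

$$\eta_1\le c_0,\qquad 0<\eta_{k+1}\le\eta_k/2,\qquad 0\le\epsilon_k\le c_0\eta_k^2,$$

indexed by $1\le k\le K$. Let $Z$ be a centered simplex, possibly random. Independently, let $I$ be uniform on $\{0,\dots,d\}$, and let the variables $\zeta_{ijk}$, for $i<j$, be independent with density $\cos^2(\pi t/2)$ on $[-1,1]$. Define

$$\xi_{ijk}=c_0\eta_k^2\,\zeta_{ijk}+\epsilon_k(\mathbf 1_{I=i}-\mathbf 1_{I=j}),\qquad \xi_{jik}=-\xi_{ijk}\qquad(i<j).$$

The secret is $x^\star=z_I+u$, where $u$ solves

$$\langle e_{Ij},u\rangle=\sum_k\xi_{Ijk}-\eta_1^4\qquad\text{for all }j\ne I .$$

The $d$ vectors $e_{Ij}$ form a basis whose Gram matrix depends only on $d$. Also $|\xi_{ijk}|\le2c_0\eta_k^2$. We may therefore fix $c_0$ so that $\|u\|\le\eta_1^2/4$ always. The answers are

$$f(v)=\mathrm{mid}_Z(v)+\sum_{i\ne j}\sum_k\xi_{ijk}\,\mathbf 1\{\|v-e_{ij}\|\le\eta_k\}.$$

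Distinct edge directions are at distance at least 1, so at most one ordered pair $(i,j)$ contributes.

**Lemma 8** (Legality)**.** *For every unit $v$, we have $|f(v)-\langle v,x^\star\rangle|\le1$.*

*Proof.* The function $f$ is odd, so it suffices to prove $\langle v,x^\star\rangle-f(v)\le1$. Put $\rho=\rho_Z(v)$. If $\rho>\eta_1$, the claim follows from (3) and $\|u\|\le\eta_1^2/4$.

Suppose that $\rho=\|v-e_{ij}\|\le\eta_1$. If $I\ne i$, then $\langle e_{ij},z_I\rangle\le0=\mathrm{mid}_Z(e_{ij})$. Thus $\langle v,x^\star\rangle-f(v)\le C\eta_1\le1$ when $c_0$ is small. If $I=i$, then (3) gives

$$\begin{aligned}\langle v,x^\star\rangle-f(v)&\le1-\tfrac12\rho^2+\rho\|u\|-\eta_1^4+\sum_{k:\,\eta_k<\rho}\xi_{ijk}\\ &\le1-\tfrac12\rho^2+\tfrac14\rho^2+\|u\|^2-\eta_1^4+\tfrac83c_0\rho^2\le1.\qquad\square\end{aligned}$$

Write $H^2(P,Q)=\int(\sqrt{dP}-\sqrt{dQ})^2$ for the squared Hellinger distance. The next lemma weighs the inflation against the information that leaks about $I$.

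**Lemma 9** (Inflation versus detection)**.** *Let $D$ be an observation that determines $Z$, and let $P_i$ be its law given $I=i$. Suppose that some law $P_*$ satisfies $H^2(P_i,P_*)\le h^2$ for all $i$. Then every estimator $y=y(D)$ obeys*

$$\mathbb E\|y-x^\star\|\ge J+\sum_k\epsilon_k-C\eta_1^4-Ch^2 .$$

*Proof.* Since $\|x^\star\|\le2$, projecting $y$ lets us assume $\|y\|\le2$. Let $\Pi_i$ be the orthogonal projection onto $z_i^\perp$. A vector $w$ of norm at most 4 satisfies

$$\|w\|\ge\frac{\langle z_i,w\rangle}J+\frac{\|\Pi_iw\|^2}8.$$

Take $i=I$ and $w=z_I+u-y$, and use $\|\Pi_I(y-u)\|^2\ge\frac12\|\Pi_Iy\|^2-\|u\|^2$. We get

$$\|y-x^\star\|\ge J+\frac{\langle z_I,u\rangle}J-\frac{\|u\|^2}8+F_I(y),\qquad F_i(y):=-\frac{\langle z_i,y\rangle}J+\frac{\|\Pi_iy\|^2}{16}.$$

Given $I$, each $\xi_{Ijk}$ has mean $\epsilon_k$. So (2) gives $\mathbb E\langle z_I,u\rangle=J^2(\sum_k\epsilon_k-\eta_1^4)$. Since $J\ge1$, it remains to prove $\mathbb EF_I(y)\ge-Ch^2$.

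By (2), the average of $F_i(y)$ over $i$ is $(1-1/d)\|y\|^2/16\ge\|y\|^2/32$. Also $|F_i(y)|\le2\|y\|$. Put $\nu_i=\Pr\{I=i\mid D\}$ and $\Delta=\sum_i|\nu_i-\frac1{d+1}|$. Then

$$\mathbb E[F_I(y)\mid D]\ge\frac{\|y\|^2}{32}-2\Delta\|y\|\ge-32\Delta^2 .$$

Let $q_i$ be densities of the $P_i$ with respect to a common measure. Then

$$\mathbb E(\nu_i-\nu_j)^2=\frac1{d+1}\int\frac{(q_i-q_j)^2}{\sum_lq_l}\le\frac2{d+1}H^2(P_i,P_j)\le4h^2 .$$

Since $\Delta\le\frac1{d+1}\sum_{i,j}|\nu_i-\nu_j|$, this gives $\mathbb E\Delta^2\le Ch^2$. $\square$

### 4.2 What a fixed design can detect

Fix a list $V$ of $T$ queries, and let $Z$ be a uniformly rotated simplex. For a direction $e$, the *level* of a query $v$ is the largest $k$ with $\mathrm{dist}(v,e)\le\eta_k$, or 0 if there is none. Let $l_1<\dots<l_r$ be the positive levels that occur in $V$, and put $l_0=0$. Call the integer intervals $(l_{s-1},l_s]$ the *blocks* of $e$. Define

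$$Q(e)=\sum_{\text{blocks }(a,b]}\frac{(\epsilon_{a+1}+\dots+\epsilon_b)^2}{\eta_{a+1}^4}.$$

**Proposition 10** (Design lower bound)**.** *With $e$ uniform on the sphere, every decoder for $V$ satisfies*

$$\mathbb E\|\widehat x-x^\star\|-J\ge\sum_k\epsilon_k-C_1\eta_1^4-C_1\,\mathbb EQ(e), \tag{9}$$

*where $C_1$ depends only on $d$.*

*Proof.* Let $D$ consist of $Z$ and the answers. Let $P_*$ be its law when the drifts are omitted.

A query of level $l\ge1$ for $e_{ij}$ returns $\mathrm{mid}_Z(v)\pm\sum_{k\le l}\xi_{ijk}$. Given $Z$, the answers are therefore equivalent to the sums $\sum_{a<k\le b}\xi_{ijk}$ over the blocks of the edges with $i<j$. These sums are independent under $P_*$ and under each law $P_i$. Passing from $P_*$ to $P_i$ shifts each block sum of an edge at $z_i$ by $\pm(\epsilon_{a+1}+\dots+\epsilon_b)$, and leaves the others unchanged.

The square root of the density of $\zeta_{ijk}$ is Lipschitz with compact support. Hence shifting $c_0\eta_{a+1}^2\zeta_{ij,a+1}$ by $t$ moves its law by at most $Ct^2/\eta_{a+1}^4$ in $H^2$. Adding the other, independent terms of the block cannot increase this distance. Now use subadditivity of $H^2$ over products and average over $Z$. Each edge direction is uniform, so $H^2(P_i,P_*)\le C\,\mathbb EQ(e)$. Lemma 9 completes the proof. $\square$

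In dimension five, a direct union bound over the levels would lose a factor of $K$ in $\mathbb EQ(e)$. The following count avoids that loss.

**Lemma 11** (The scales share one budget)**.** *Let $n=4$, $\eta_k=2^{1-k}\eta_1$, and $\epsilon_k=\epsilon$ for all $k$. Then $\mathbb EQ(e)\le CT\epsilon^2$, with $C$ independent of $K$, $\eta_1$ and $V$.*

*Proof.* Suppose that there is a block, and let $(a,b]$ be the last one. An earlier block $(a',b']$ of length $g$ contributes $\epsilon^2g^216^{1-g}\eta_{b'}^{-4}\le\epsilon^2\eta_{b'}^{-4}$. These contributions sum to at most $\epsilon^2\eta_{a+1}^{-4}$. So it suffices to prove

$$\sum_{a<b}\frac{(b-a)^2}{\eta_{a+1}^4}\,\Pr\{\text{the last block is }(a,b]\}\le CT. \tag{10}$$

By (4), the terms with $a=0$ total at most $CT\sum_bb^216^{1-b}\le CT$.

For $a\ge1$, fix a minimum spanning tree of $V$ in the metric $\mathrm{dist}$. It does not depend on $e$. If the last block is $(a,b]$, there are queries of levels $b$ and $a$, and their distance is at most $2\eta_a$. By minimality, every edge on the tree path between them has length at most $2\eta_a$. Some edge $(w,w')$ on this path goes from level $b$ to a different level. That level is at most $a$, so $\mathrm{dist}(w',e)>\eta_{a+1}$. With $s=\mathrm{dist}(w,w')$, we conclude that

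$$0<s\le2\eta_a,\qquad \eta_{a+1}-s<\mathrm{dist}(w,e)\le\eta_b. \tag{11}$$

Fix an oriented tree edge, and sum the probability of (11) with the weights in (10). By (4), the terms with $b=a+1$ contribute at most

$$C\sum_{a:\,2\eta_a\ge s}\frac{s}{\eta_{a+1}}\le C.$$

If $b\ge a+2$, then (11) forces $\eta_a/4<s\le2\eta_a$. At most three values of $a$ qualify, and each contributes at most $C\sum_gg^216^{1-g}\le C$. There are fewer than $2T$ oriented tree edges, which proves (10). $\square$

*Proof of the lower bound in Theorem 1.* Throughout, $\kappa>0$ is a sufficiently small constant and $T$ is large.

For $n\ne4$, take $K=1$, write $\eta=\eta_1$, and put $\epsilon_1=\kappa\eta^{4-n}/T$. By (4), $\mathbb EQ(e)\le CT\eta^{n-4}\epsilon_1^2=C\kappa\epsilon_1$. So the right side of (9) is at least $\epsilon_1/2-C_1\eta^4$. We choose $\eta$ as follows.

- For $n\le3$, define $\eta$ by $T\eta^n=\kappa/(4C_1)$. Then $\epsilon_1=4C_1\eta^4\le c_0\eta^2$, and the excess is at least $C_1\eta^4\asymp T^{-4/n}$.
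- For $n\ge5$, take $\eta=T^{-1/(n-2)}$. Then $\epsilon_1=\kappa\eta^2\le c_0\eta^2$, and the excess is at least $\kappa\eta^2/4\asymp T^{-2/(n-2)}$.

For $n=4$, take

$$K=\lfloor\tfrac18\log_2T\rfloor,\qquad \eta_k=2^{1-k}T^{-1/4},\qquad \epsilon_k=\kappa K/T .$$

These drifts are admissible because $\eta_K^2\ge T^{-3/4}$. By (9) and Lemma 11, the excess is at least

$$(\kappa-C\kappa^2)\frac{K^2}T-\frac{C_1}T\ge c\,\frac{\log^2T}T .$$

In each case the prior does not depend on $V$, so the bound holds for every seed. $\square$

## 5 WHAT THE GAIN REQUIRES

*Proof of Theorem 2(a).* The upper bound is the deterministic bound of Dewasurendra (2026). For the lower bound we combine his rotated simplex with a random translation.

Let $\eta=\kappa T^{-1/n}$ with $\kappa$ small. By (4) and a union bound, every list $V$ admits a centered simplex $Z$ with $\rho_Z(v)>\eta$ for all $v\in V$. This condition is open, so $Z$ can be chosen measurably from a countable dense family. Put $\lambda=(1-\eta^2/2)^{-1}$, so that $\lambda J\le2$.

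The adversary draws $x^\star$ uniformly from the ball of radius $R$ about the origin. After seeing $V$, it draws a uniform index $I$ and puts $o=x^\star-\lambda z_I$. It answers each query with $\langle v,o\rangle+\lambda\,\mathrm{mid}_Z(v)$, which is legal by (3).

The output is a function of the seed and $o$. Given these, $I$ is uniform whenever $\|o\|\le R-2$, an event of probability $(1-2/R)^d$. For every $y$,

$$\frac1{d+1}\sum_i\|\lambda z_i-y\|\ge\frac1{d+1}\sum_i\frac{\langle z_i,\lambda z_i-y\rangle}J=\lambda J .$$

Letting $R\to\infty$ bounds the minimax value below by $\lambda J\ge J+cT^{-2/n}$. $\square$

*Proof of Theorem 2(b).* Apply Proposition 10 with $K=2$ and

$$\eta_1=\tfrac\sigma3T^{-1/n},\qquad \eta_2^{\,n+2}=\kappa\eta_1^4/T,\qquad \epsilon_1=0,\qquad \epsilon_2=c_0\eta_2^2 .$$

Then $\eta_2\asymp\eta_1^{(n+4)/(n+2)}$. In particular $\eta_2=o(\eta_1)$ and $\eta_1^4=o(\eta_2^2)$.

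By separation, at most one query has positive level for a given $e$. So $Q(e)=\epsilon_2^2/\eta_1^4$ if there is a query of level 2, and $Q(e)=0$ otherwise. By (4),

$$\mathbb EQ(e)\le CT\eta_2^n\,\epsilon_2^2/\eta_1^4\le C\kappa\epsilon_2.$$

For small $\kappa$ and large $T$, Equation (9) gives excess at least

$$\epsilon_2/4\asymp T^{-2(n+4)/(n(n+2))}=T^{-2(d+3)/(d^2-1)}.\qquad\square$$

The second proof explains the shape of the design in Section 3. A lone query near an edge sees the fine-scale drift only through the coarse-scale noise. Querying its ancestors in the tree allows that noise to be subtracted.

## 6 RANDOMIZED ADAPTIVE STRATEGIES

The deterministic adaptive lower bounds of Moran & Nesterova (2025) and Filmus et al. (2026) rotate a simplex in response to the queries. An oblivious adversary must choose its rotations in advance. It then fails with a small constant probability, which is far larger than the excess at stake. Lemma 9 shows that such failures can be made affordable.

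*Proof of Theorem 3.* The upper bound is Main Theorem 2 of Filmus et al. (2026), which gives a deterministic strategy with excess $2^{-2^{\Theta_d(T)}}$.

For the lower bound, let $N=\binom d2$. Fix a small constant $\beta_0>0$ and put $\beta_{t+1}=\beta_t^{2N+1}$. Start from a centered simplex $Z_0$. For $0\le t<T$, set $Z_{t+1}=R_{t+1}Z_t$. The rotations are independent, and $R_{t+1}$ is Haar distributed on $SO(d)$, conditioned on $\|R_{t+1}-\mathrm{Id}\|_{\rm op}\le\beta_t^2/16$. The conditioning event has Haar measure at least $c\beta_t^{2N}$. So for each fixed $v$, Equation (4) gives

$$\Pr\{\rho_{Z_{t+1}}(v)\le\beta_{t+1}\mid Z_0,\dots,Z_t\}\le C\beta_{t+1}^n\beta_t^{-2N}\le C\beta_t. \tag{12}$$

Draw $(x^\star,f)$ as in Section 4.1, with $Z=Z_T$, $K=1$, $\eta_1=\beta_T$ and $\epsilon_1=\beta_T^4/\sqrt{\beta_0}$. These parameters are admissible when $\beta_0$ is small. Answer $v$ with $\mathrm{mid}_{Z_t}(v)$ for the least $t\le T$ such that $\rho_{Z_t}(v)>\beta_t$. If there is no such $t$, answer $f(v)$.

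The distance from $x^\star$ to vertex $I$ of $Z_t$ is at most

$$\frac{\beta_T^2}4+J\sum_{s\ge t}\frac{\beta_s^2}{16}\le\frac{\beta_t^2}2.$$

Together with (3) and Lemma 8, this shows that all answers are legal.

Fix the reconstructor's seed. Consider a simulated run in which query $v_t$ receives the answer above if $\rho_{Z_t}(v_t)>\beta_t$, and receives 0 otherwise. By induction, the simulated query $v_t$ is a function of $Z_0,\dots,Z_{t-1}$. Let $\mathcal B$ be the event that $\rho_{Z_t}(v_t)\le\beta_t$ for some $1\le t\le T$. It depends only on the simplices, and (12) gives $\Pr(\mathcal B)\le C\beta_0$. Outside $\mathcal B$ the real and simulated runs coincide.

Let $D$ consist of all the simplices and, on $\mathcal B$ only, all the variables $\xi_{ij1}$. The real output is a function of $D$. The shift estimate in Proposition 10 gives $h^2\le C\beta_0\epsilon_1^2/\beta_T^4=C\beta_T^4$. By Lemma 9, the excess is at least

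$$(\beta_0^{-1/2}-C)\,\beta_T^4\ge\beta_T^4=\beta_0^{\,4(2N+1)^T},$$

provided that $\beta_0$ is small enough in terms of $d$. $\square$

## 7 RELATED WORK AND LIMITATIONS

**Linear reconstruction.** The closest work is Dewasurendra (2026), from which we take the nonadaptive problem and the randomly rotated, inflated simplex. The game, the robust Jung theorem, and refinement along simplex edges are due to Filmus et al. (2026). Lemma 5 is a version of their refinement step in which the estimate depends linearly on the answers. The limit $J_d\delta$ comes from the inequality of Jung (1901).

Moran & Nesterova (2025) study distance queries and distinguish adversaries that choose the secret before and after the game. They work with the second kind, and note that their results then extend to randomized reconstructors. Our adversaries are of the first kind.

**Multilevel estimation.** Telescoping over scales is the multilevel Monte Carlo method of Heinrich (1998) and Giles (2008). Dividing each increment by its survival probability is the debiasing device of McLeish (2011) and Rhee & Glynn (2015). Three regimes, with a squared logarithm at the boundary, are familiar from Giles's upper bound. Creutzig et al. (2009) prove near-matching lower bounds for certain quadrature problems.

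Those estimators start from approximations that converge. Here the answers are adversarial, need not converge, and may react to the sample. Lemmas 6 and 7 deal with these obstacles, and Lemma 11 shows that the squared logarithm belongs to the problem itself.

**Randomization in optimal recovery.** Plaskota (1996) develops the theory of recovery from noisy information. Krieg et al. (2026) bound the gain from randomization and adaptivity for linear problems on convex sets. Such bounds compare whole errors up to factors. In our game all the errors tend to the same positive number, so the effect appears only in the excess.

**Limitations.** The dimension is fixed, and we do not track how the constants depend on it. Theorem 1 controls moments of the error, and on some seeds our estimator may do worse than the deterministic guarantee. The adversary must commit to $x^\star$ and must not see later levels of the tree early. We do not prove that the exponent in Theorem 2(b) is attained, and we do not determine the rate for randomized strategies with several adaptive batches.

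## 8 CONCLUSION

Against an adversary that commits to the secret and cannot see future queries, private randomness improves the exponent of nonadaptive reconstruction in every fixed dimension $d\ge2$. It doubles the exponent below dimension five. Above dimension five, it replaces $d-1$ by $d-3$. In both ranges the gain has one source: the correction that an adaptive strategy obtains from the edges of a simplex is linear, so a nonadaptive strategy can estimate it by sampling.

## REPRODUCIBILITY STATEMENT

No computation is used. Apart from standard facts, the only results taken without proof are the two deterministic upper bounds quoted in the proofs of Theorems 2(a) and 3.

## REFERENCES

Jakob Creutzig, Steffen Dereich, Thomas Müller-Gronbach, and Klaus Ritter. Infinite-dimensional quadrature and approximation of distributions. *Foundations of Computational Mathematics*, 9(4):391–429, 2009.

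Pahan Dewasurendra. The price of obliviousness in noisy linear reconstruction. Manuscript, 2026.

Yuval Filmus, Shay Moran, and Elizaveta Nesterova. Optimal reconstruction from linear queries. In *Conference on Learning Theory*, PMLR 336, pp. 2428–2476, 2026. arXiv:2605.19625.

Michael B. Giles. Multilevel Monte Carlo path simulation. *Operations Research*, 56(3):607–617, 2008.

Stefan Heinrich. Monte Carlo complexity of global solution of integral equations. *Journal of Complexity*, 14(2):151–175, 1998.

Heinrich Jung. Über die kleinste Kugel, die eine räumliche Figur einschließt. *Journal für die reine und angewandte Mathematik*, 123:241–257, 1901.

David Krieg, Erich Novak, and Mario Ullrich. On the power of adaption and randomization 2: Non-symmetric convex sets. arXiv:2610.33733, 2026.

Don McLeish. A general method for debiasing a Monte Carlo estimator. *Monte Carlo Methods and Applications*, 17(4):301–315, 2011.

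Shay Moran and Elizaveta Nesterova. Reconstruction and secrecy under approximate distance queries. In *Advances in Neural Information Processing Systems*, volume 38, 2025. arXiv:2511.06461.

Leszek Plaskota. *Noisy Information and Computational Complexity*. Cambridge University Press, 1996.

Chang-Han Rhee and Peter W. Glynn. Unbiased estimation with square root convergence for SDE models. *Operations Research*, 63(5):1026–1043, 2015.

Andrew C. Yao. Probabilistic computations: Toward a unified measure of complexity. In *18th Annual Symposium on Foundations of Computer Science*, pp. 222–227, 1977.

## A PROOF OF THE LOCALIZATION LEMMA

Let $R=\mathrm{rad}(\Phi)$ and $\ell=2+\gamma$, with $\gamma\le1$. The center of the smallest enclosing ball is a convex combination $\sum_{i=0}^dw_iy_i$ of points $y_i\in\Phi$ on its boundary, possibly with repetitions. Then

$$2R^2=\sum_{i\ne j}w_iw_j\|y_i-y_j\|^2.$$

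Since $2R^2\ge2J^2=4d/(d+1)$, we obtain

$$\ell^2\sum_i\Big(w_i-\frac1{d+1}\Big)^2+\sum_{i\ne j}w_iw_j\big(\ell^2-\|y_i-y_j\|^2\big)=\frac{d\,\ell^2}{d+1}-2R^2\le5\gamma .$$

Every term on the left is nonnegative. For small $\gamma$, the first sum forces $w_i\ge1/(2d+2)$ for all $i$. The second then gives $\|y_i-y_j\|^2=4+O(\gamma)$ for all $i\ne j$.

Fix a reference simplex $(z_i^\circ)$, and let $A$ be the linear map sending $z_i^\circ-z_0^\circ$ to $y_i-y_0$. The two Gram matrices agree up to $O(\gamma)$, so $A^{\mathsf T}A=\mathrm{Id}+O(\gamma)$. By polar decomposition, $A$ is within $O(\gamma)$ of an orthogonal map $A_0$. The points $z_i=y_0+A_0(z_i^\circ-z_0^\circ)$ form the required simplex.

After enlarging the constant, the decoder may take the first suitable simplex from a fixed countable dense family. This makes its choice measurable. $\square$
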